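\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\V}{\mathbb V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}

\title{Exact Constants in Prescribed-Error Minimax Testing\\ over H\"older Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax separation radii with separately prescribed type I and type II errors were determined up to constant factors by Kim (2026). We find the exact asymptotics in the example of that work whose constraint does not split over coordinates: uniformity testing over H\"older balls with $L_1$ separation. The result holds in every dimension, for every H\"older exponent in $(0,1]$, and throughout the range of errors in which the radius tends to zero. To our knowledge it is new even for fixed errors. In the nonparametric regime, the errors enter through the sum of two normal quantiles, and the constant solves an extremal problem for stationary H\"older fields. In the parametric regime the constant is explicit. At the transition, the radius is given by a concave function of the two error exponents. In dimension one we prove that this function is not symmetric, so a small type II error can cost strictly more than an equally small level.
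\end{abstract}

\section{Introduction}

\subsection{Prescribed errors and exact constants}

Let $\cP_0$ and $\cP_1$ be null and alternative classes of laws. A measurable function $\phi$ with values in $[0,1]$ is an \emph{$(\alpha,\beta)$-test} if
\[
 \sup_{P\in\cP_0}P\phi\le\alpha,\qquad \sup_{P\in\cP_1}P(1-\phi)\le\beta .
\]
The critical radius is the least separation between the classes at which such a test exists. For $\alpha+\beta<1$, \citet[Theorem~2.1]{Kim} showed that an $(\alpha,\beta)$-test forces
\begin{equation}\label{eq:kim}
 \KL(Q_0\|Q_1)\ge\kl(1-\alpha\|\beta),\qquad
 \KL(Q_1\|Q_0)\ge\kl(1-\beta\|\alpha)
\end{equation}
for all mixtures $Q_i$ over $\cP_i$, where $\kl$ is the binary Kullback--Leibler divergence. With $J_{\alpha,\beta}$ the sum of the two right-hand sides, that paper obtains the order of the critical radius in Gaussian, multinomial and H\"older models. For $n$ observations from an $s$-H\"older density on $[0,1]^q$, its Theorem~5.1 reads
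\begin{equation}\label{eq:kimrate}
 \rho_n(\alpha,\beta)\asymp
 \min\Bigl\{1,\ \max\bigl\{(J_{\alpha,\beta}/n^2)^{s/(4s+q)},\,(J_{\alpha,\beta}/n)^{1/2}\bigr\}\Bigr\}.
\end{equation}
We replace \eqref{eq:kimrate} by an asymptotic equality.

The rate for fixed errors goes back to \citet{Ingster}, and \citet{GHP} treat smooth densities with a common small error. Exact constants are known mainly when the constraints are sums over coordinates. This covers Gaussian ellipsoids and related bodies \citep{Erm90,IS}, also with small errors \citep{Erm11}, and several regimes of multinomial uniformity testing \citep{HM,GP,Kipnis}. For general discrete nulls, \citet{Dang} optimize over additive tests, and \citet{Zhang} finds the order of the sample complexity with unequal errors. For H\"older balls, exact constants are known under sup-norm separation \citep{LT}, where a single bump is least favourable. Under $L_1$ separation the signal is spread over the cube, and the H\"older condition couples its values at all pairs of points. We know of no earlier exact constant in this case.

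\subsection{A block reduction for H\"older balls}

We cut the cube into blocks, each containing many oscillations of the signal. Lower bounds use independent signals that decay at the boundaries of the blocks and can therefore be glued together. Upper bounds must handle all restrictions of H\"older functions to a block. We show that the two block problems have the same value in the limit of large blocks. The reason is that a slowly varying cutoff nearly preserves the H\"older constant of a signal of moderate height, and never makes detection easier. A preliminary test disposes of tall signals, and shifted grids recover the mass lost to the cutoff.

Several tools are borrowed. Change of measure to an intermediate law is due to \citet{Hoeffding} and \citet{Blahut}; see also \citet[Lemma~9]{Zhang}. Linearizing the separation constraint follows \citet{IS} and \citet{Dang}. Tests built from a maximizer of a Hellinger integral appear in \citet{GJN} and \citet{VE}. To treat errors of very different sizes we smooth tests as in \citet{LHV}.

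\section{Lower bounds through an intermediate law}\label{sec:lower}

Throughout, $\alpha+\beta\le c_*$ for a fixed $c_*<1$, and
\[
 a=\log\frac1\alpha,\qquad b=\log\frac1\beta,\qquad L=a+b,\qquad
 z=z_\alpha+z_\beta,\qquad z_\alpha=\Phi^{-1}(1-\alpha).
\]
Then $z^2\asymp L\asymp J_{\alpha,\beta}$, and $z\sim\sqrt{2a}+\sqrt{2b}$ when $L\to\infty$. Put $\kl_+(u\|v)=\kl(u\|v)\mathbf 1\{u>v\}$. We use the classical change of measure in the following form, which contains \eqref{eq:kim}.

\begin{theorem}[Coupled lower bound]\label{thm:coupled}
Let $Q_0$ be a mixture over $\cP_0$ and let $(P_\theta)$ be a measurable family of laws. Let $\W$ be any law of a pair $(\theta,X)$, with $X$-marginal $W$. Let $\V$ have the same $\theta$-marginal as $\W$ and conditional laws $P_\theta$. If an $(\alpha,\beta)$-test exists, then for all real $x_0,x_1$,
\begin{equation}\label{eq:coupled}
 \W\Bigl\{P_\theta\in\cP_1,\ \log\frac{\dd W}{\dd Q_0}\le x_0,\
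 \log\frac{\dd\W}{\dd\V}\le x_1\Bigr\}\le\alpha e^{x_0}+\beta e^{x_1},
\end{equation}
where densities equal $+\infty$ on singular parts. If also $P_\theta\in\cP_1$ almost surely, then for some $w\in[0,1]$,
\begin{equation}\label{eq:coupledKL}
 \KL(W\|Q_0)\ge\kl_+(w\|\alpha),\qquad \KL(\W\|\V)\ge\kl_+(1-w\|\beta).
\end{equation}
\end{theorem}

\begin{proof}
Let $\phi$ be the test and $E$ the event in \eqref{eq:coupled}. Then $\W(\phi\mathbf 1_E)\le e^{x_0}Q_0\phi\le\alpha e^{x_0}$, and $\W((1-\phi)\mathbf 1_E)\le e^{x_1}\V((1-\phi)\mathbf 1\{P_\theta\in\cP_1\})\le\beta e^{x_1}$. Adding gives \eqref{eq:coupled}. For \eqref{eq:coupledKL}, take $w=W\phi$, apply data processing, and use that $\kl_+$ is nonincreasing in its second argument.
\end{proof}

Suppose that $Q_1$ comes from a prior $\Pi$. The choice $\W=\Pi(\dd\theta)P_\theta(\dd x)$ forces $w\ge1-\beta$ and gives the second inequality of \eqref{eq:kim}. Multiplying this law by $(\dd Q_0/\dd Q_1)(x)$ forces $w\le\alpha$. It gives the first inequality, since then $\KL(\W\|\V)\le\KL(Q_0\|Q_1)$. Our exact constants come from laws between these two extremes.

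Call a sequence of errors \emph{balanced} if either $(\alpha,\beta)$ converges in $(0,1)^2$, or $a,b\to\infty$ and $a/b$ converges in $(0,\infty)$. The following standard computation explains the role of $z$.

\begin{lemma}[Products of small factors]\label{lem:small}
Consider a sequence of pairs $Q_0=P^{\otimes k}$, $Q_1=(\ell P)^{\otimes k}$, where $\ell>0$ is a probability density, $v=P(\ell-1)^2\to0$ and $P(\ell-1)^4=o(v)$. If the errors are balanced and $kv/z^2\to\kappa\in(0,1)$, then eventually there is no $(\alpha,\beta)$-test of $Q_0$ against $Q_1$.
\end{lemma}

\section{The limiting extremal problems}\label{sec:limit}

\subsection{Model and notation}

Fix an integer $q\ge1$ and $s\in(0,1]$. Write $[u]_s=\sup_{x\ne y}|u(x)-u(y)|/\|x-y\|_\infty^s$. Let $\Delta(x)$ be the sup-norm distance from $x\in[0,R]^q$ to the boundary of this cube, and set
\[
 \cG_R=\{u:[0,R]^q\to\R\ :\ [u]_s\le1,\ |u|\le\Delta^s/2\}.
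\]
Members of $\cG_R$ can be glued: placing them on cubes with disjoint interiors, and zero elsewhere, gives a function with seminorm at most one. For a prior $\pi$ on functions, let $C_\pi(x,y)=\E_\pi u(x)u(y)$. Thus $\|C_\pi\|_2^2=\E\langle u,u'\rangle^2$ for independent $u,u'\sim\pi$.

\subsection{The covariance constant}

Define
\begin{equation}\label{eq:Lambda}
 \Lambda=\inf_U\int_{\R^q}\{\E\,U(0)U(x)\}^2\,\dd x .
\end{equation}
The infimum is over stationary square-integrable random fields on $\R^q$ with $[U]_s\le1$ almost surely and $\E|U(0)|=1$. Put $\gamma=4+q/s$.

\begin{proposition}[Block form of the constant]\label{prop:Lambda}
We have $0<\Lambda<\infty$, and the following hold.
\begin{enumerate}
\item[(a)] Every prior $\pi$ on $\cG_R$ satisfies $R^{-q}\|C_\pi\|_2^2\ge\Lambda\,(R^{-q}\E_\pi\|u\|_1)^\gamma$.
\item[(b)] For every $\eps>0$ there are $R$ and a symmetric prior $\pi$ on $\cG_R$ with $R^{-q}\E_\pi\|u\|_1\ge1-\eps$ and $R^{-q}\|C_\pi\|_2^2\le\Lambda+\eps$.
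\item[(c)] If $s=q=1$, then $6\pi/5^{3/2}\le\Lambda\le1208/315$.
\end{enumerate}
\end{proposition}

\subsection{The transition function}

Let $Y$ be standard white noise on $[0,R]^q$ and let $\ell_u=\exp(\langle u,Y\rangle-\|u\|_2^2/2)$. For $0<t<1$ and $\tau>0$, put
\[
 F(t,\tau)=\sup_{R,\pi}R^{-q}\log\E\Bigl(\sum_u\pi_u\,e^{\tau\|u\|_1}\ell_u\Bigr)^t\in[0,\infty],
\]
where $R>0$ and $\pi$ is a finitely supported prior on $\cG_R$. For $A_0,A_1\ge0$, define
\begin{equation}\label{eq:Psi}
 \Psi(A_0,A_1)=\inf_{0<t<1,\ \tau>0}\frac{F(t,\tau)+(1-t)A_0+tA_1}{t\tau}.
\end{equation}
This function is concave, and nondecreasing in each argument. Like $\Lambda$, it depends only on $s$ and $q$.

\section{Continuous uniformity testing over H\"older balls}\label{sec:holder}

We observe $n$ independent points $X_i$ with density $f$ on $[0,1]^q$ and test $f\equiv1$ against
\[
 \cH(\rho)=\Bigl\{f:\ 0\le f\le B,\ \int f=1,\ \|f-1\|_\infty+[f]_s\le M,\ \|f-1\|_1\ge\rho\Bigr\}.
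\]
Let $\rho_n(\alpha,\beta)$ be the infimum of the $\rho$ for which an $(\alpha,\beta)$-test exists. By weak compactness of the set of tests, this is the radius in \eqref{eq:kimrate}. The two branches of \eqref{eq:kimrate} meet when $L$ has order
\[
 N_n=(nM^2)^{q/(2s+q)},
\]
and the radius tends to zero exactly when $L=o(n)$.

\begin{theorem}[Exact radius with prescribed errors]\label{thm:main}
Fix $q\ge1$, $0<s\le1$, $M>0$, $B>1$ and $c_*<1$. Let $n\to\infty$, and let $\alpha,\beta$ depend on $n$, with $\alpha+\beta\le c_*$ and $L=o(n)$.
\begin{enumerate}
\item[(i)] If $L/N_n\to0$, then
\[
 \rho_n(\alpha,\beta)\sim\Bigl(\frac{2M^{q/s}(z_\alpha+z_\beta)^2}{\Lambda\,n^2}\Bigr)^{s/(4s+q)}.
\]
\item[(ii)] If $(a,b)/N_n\to(A_0,A_1)\in[0,\infty)^2\setminus\{(0,0)\}$, then $0<\Psi(A_0,A_1)<\infty$ and
\[
 \rho_n(\alpha,\beta)\sim\Psi(A_0,A_1)\sqrt{N_n/n}.
\]
\item[(iii)] If $L/N_n\to\infty$, then $\rho_n(\alpha,\beta)\sim(z_\alpha+z_\beta)/\sqrt n$.
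\end{enumerate}
\end{theorem}

Up to passing to subsequences, the three cases are exhaustive. Fixed errors belong to case (i). For Lipschitz densities on the interval, the leading constant $(2/\Lambda)^{1/5}$ lies between $0.87$ and $1.04$ by Proposition~\ref{prop:Lambda}(c). The bound $B$ has no first-order effect.

The theorem shows that $J_{\alpha,\beta}$ does not determine the radius. As $\alpha,\beta\to0$, the ratio $z^2/J_{\alpha,\beta}$ tends to $4$ if $a\sim b$, and to $2$ if $a/b\to0$. In cases (i) and (iii) the two errors are still interchangeable. At the transition this fails.

\begin{proposition}[Asymmetry at the transition]\label{prop:asym}
Let $q=1$. There is $c>0$ such that, for all sufficiently large $A$,
\[
 \Psi(A,0)\le\sqrt{2A}+e^{-A/2}<\sqrt{2A}+cA^{-(s+1)/(2s)}\le\Psi(0,A).
\]
In particular, $\rho_n(1/2,e^{-AN_n})/\rho_n(e^{-AN_n},1/2)$ has a limit greater than one.
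\end{proposition}

Both results are proved in Appendix~\ref{app:holder}.

\section{Discussion}

Theorem~\ref{thm:main} identifies the first-order critical radius from fixed errors down to errors $e^{-o(n)}$. \citet{Kim} asks when the two error targets act differently. Proposition~\ref{prop:asym} shows that, at the level of constants, they already do so in the H\"older example. The quantities $\Lambda$ and $\Psi$ are variational, and we do not have closed forms for them. Finding an extremal field in \eqref{eq:Lambda} and treating smoothness $s>1$ are left open.

\appendix

\section{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
By Cauchy--Schwarz, $P|\ell-1|^3=o(v)$. Suppose first that the errors converge in $(0,1)^2$, so that $kv\to\sigma^2$ with $0<\sigma<\lim z$. Under $Q_0$, Lyapunov's theorem gives $\sum_j(\ell_j-1)\Rightarrow N(0,\sigma^2)$. Also $\sum_j(\ell_j-1)^2\to\sigma^2$ and $\max_j|\ell_j-1|\to0$ in probability. Hence the log-likelihood ratio converges to $N(-\sigma^2/2,\sigma^2)$. By Le Cam's third lemma and the Neyman--Pearson lemma, the optimal type II error tends to $\lim\Phi(z_\alpha-\sigma)>\lim\beta$.

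Otherwise, let $t=\lim\sqrt a/(\sqrt a+\sqrt b)\in(0,1)$ and $W=(\ell^tP/P\ell^t)^{\otimes k}$. For $j=0,1,2$, the function $\ell^t\log^j\ell$ differs from its quadratic Taylor polynomial at $1$ by at most $C_t|\ell-1|^3$ on $(0,\infty)$. Thus
\[
 P\ell^t=1-\tfrac12t(1-t)v+o(v),\quad
 P(\ell^t\log\ell)=(t-\tfrac12)v+o(v),\quad P(\ell^t\log^2\ell)=O(v).
\]
Under $W$, the variables $\log(\dd W/\dd Q_0)$ and $\log(\dd W/\dd Q_1)$ therefore have variances $O(L)$. Their means are asymptotic to $t^2kv/2\sim\kappa a$ and $(1-t)^2kv/2\sim\kappa b$. Apply \eqref{eq:coupled} with constant $\theta$ and $(x_0,x_1)=\frac{1+\kappa}2(a,b)$. The left side tends to one and the right side to zero.
\end{proof}

\section{Proofs for the limiting problems}

\subsection{A cutoff}

For $0<\eps<1/2$ and $R>0$, define
\begin{equation}\label{eq:cutoff}
\begin{gathered}
 K=\eps(\eps R)^s,\qquad
 \cF=\{u:[0,R]^q\to\R:\ [u]_s\le1,\ \|u\|_\infty\le K\},\\
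 \chi=\frac{\min\{1,(\Delta/(\eps R))^s\}}{1+\eps},\qquad m(u)=R^{-q}\|\chi u\|_1 .
\end{gathered}
\end{equation}
The set $\cF$ is compact in the uniform norm. For $u\in\cF$ we have $[\chi u]_s\le(1+K(\eps R)^{-s})/(1+\eps)=1$ and $|\chi u|\le\eps\Delta^s$. Hence $\chi u\in\cG_R$.

\subsection{Proof of Proposition~\ref{prop:Lambda}}

(a) Tile $\R^q$ with independent draws from $\pi$, multiply them by independent fair signs, and translate by a uniform point of $[0,R]^q$. The resulting field $U$ is stationary, with $[U]_s\le1$ and $m_0:=\E|U(0)|=R^{-q}\E_\pi\|u\|_1$. Extending $C_\pi$ by zero,
\[
 \E\,U(0)U(x)=R^{-q}\int C_\pi(y,y+x)\,\dd y .
\]
By Cauchy--Schwarz, the squared $L_2$ norm of this function is at most $R^{-q}\|C_\pi\|_2^2$. If $m_0>0$, the field $m_0^{-1}U(m_0^{1/s}\,\cdot)$ is admissible in \eqref{eq:Lambda}, and this rescaling multiplies the integral by $m_0^{-\gamma}$. This proves (a), and also $\Lambda<\infty$.

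To see that $\Lambda>0$, let $U$ be admissible and $C(x)=\E U(0)U(x)$. The average $\bar U$ of $U$ over $[0,2^{-1/s}]^q$ is within $1/2$ of $U(0)$. Hence $1/4\le\E\bar U^2\le2^{q/(2s)}\|C\|_2$.

(b) Take an admissible $U$ with $\|C\|_2^2\le\Lambda+\eps$, and let $E$ be the event that its restriction to $[0,R]^q$ lies in $\cF$. The cube has a $(K/2)^{1/s}$-net whose size does not depend on $R$. Off $E$ we have $|U|>K/2$ at a point of the net, so $\Pr(E)\to1$ as $R\to\infty$. Let $\pi$ be the law of $\pm\chi U\mathbf 1_E$, with an independent fair sign. For an independent copy $U'$,
\[
 \|C_\pi\|_2^2\le\E\langle\chi U,\chi U'\rangle^2\le R^q\|C\|_2^2 .
\]
The variables $|U(x)|$ are identically distributed and integrable, so
\[
 \liminf_{R\to\infty}R^{-q}\E_\pi\|u\|_1\ge(1-2\eps)^q/(1+\eps).
\]
Since $\eps$ is arbitrary, (b) follows.

(c) A square-integrable $C$ has a spectral density $S$, with $\|C\|_2^2=2\pi\int S^2$. We have $\int S=\E U(0)^2\ge1$, and the Lipschitz condition gives $\int\omega^2S\le1$. Thus $\int(5-\omega^2)_+S\ge4$. Since $\int(5-\omega^2)_+^2=80\sqrt5/3$, Cauchy--Schwarz yields the lower bound.

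For the upper bound, tile the line with tents of base $4$ and height $2$, with independent signs and a uniform shift. Let $p_j$ be the density of a sum of $j$ independent uniform variables on $[-1,1]$. Then $C=4p_4$, and $\|C\|_2^2=16p_8(0)=16\cdot151/630$. \qed

\subsection{Positivity of the transition function}

For $m_0>0$, use the point mass at $\min\{m_0,\Delta^s/2\}$ and let $R\to\infty$. This gives $F(t,\tau)\ge t\tau m_0-t(1-t)m_0^2/2$. If $m_0=\sqrt{2A_0}+\sqrt{2A_1}$, then $m_0^2/2\le A_0/t+A_1/(1-t)$ for every $t$. Hence $\Psi(A_0,A_1)\ge\sqrt{2A_0}+\sqrt{2A_1}$. Finiteness is proved in Appendix~\ref{app:lower}.

\section{Proofs for H\"older uniformity testing}\label{app:holder}

\subsection{Preliminary reductions}

Put $r_n=\sqrt{N_n/n}=MN_n^{-s/q}$. For a function $\omega$ on $[0,1]^q$, let $S_\omega=\sum_{i=1}^n\{\omega(X_i)-\int\omega\}$.

\begin{lemma}[Histogram bound]\label{lem:hist}
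If $N_n\ge1$, then $\rho_n(\alpha,\beta)\le(\sqrt{2a}+\sqrt{2b})/\sqrt n+C_qr_n$.
\end{lemma}

\begin{proof}
Use $d=\lceil N_n^{1/q}\rceil^q\le2^qN_n$ equal cubic cells. Reject if $S_\omega>\sqrt{2n(a+d\log2)}$ for some $\{\pm1\}$-valued $\omega$ that is constant on cells. By Hoeffding's inequality and a union bound, the level is at most $\alpha$. An $f\in\cH(\rho)$ is uniformly within $r_n$ of its cell averages, so some $\omega$ has $\E_fS_\omega\ge n(\rho-r_n)$. This statistic falls $\sqrt{2nb}$ below its mean with probability at most $\beta$.
\end{proof}

This proves the upper bound in (iii).

\begin{lemma}[Smoothing a test]\label{lem:smooth}
Let $0<\eps<1$ and $p=\eps/(2B)$. If an $(\alpha,\beta)$-test exists at separation $\rho$, then at separation $\rho/(1-\eps)$ there are tests with errors at most
\[
 \bigl(\alpha^{1-\eps},\ \alpha^{\eps p}/(1-c_*)\bigr)\quad\text{and}\quad
 \bigl(\beta^{\eps p}/(1-c_*),\ \beta^{1-\eps}\bigr).
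\]
\end{lemma}

\begin{proof}
We use the following case of \citet[Corollary~1.11]{MOS}. If $P$ is a probability measure, $Sg=(1-2p)g+2pPg$ and $0<p<1/2$, then $\|S^{\otimes n}g\|_{-p}\ge\|g\|_p$ under $P^{\otimes n}$ for bounded $g\ge0$. It is stated there for positive functions on finite spaces, and extends by approximation.

Let $T$ be the kernel that replaces a point by a uniform point with probability $\eps$. It maps a density $f\le B$ to $f'=(1-\eps)f+\eps$. If $f\in\cH(\rho/(1-\eps))$ then $f'\in\cH(\rho)$, and if $f=1$ then $f'=1$. Since $2pf'\le\eps$, we can write $T(x,\dd y)=2pf'(y)\dd y+(1-2p)T'(x,\dd y)$, where the Markov kernel $T'$ also maps $f$ to $f'$. Thus $T=ST'$, with $P(\dd x)=f(x)\dd x$. For $0\le\psi\le1$, put $g=T'^{\otimes n}\psi$. Then
\[
 \E_f(T^{\otimes n}\psi)^{-p}\le1/\E_fg^p\le1/\E_fg=1/\E_{f'}\psi .
\]
Given the test $\phi$, the first new test rejects when $T^{\otimes n}\phi>\alpha^\eps$. The second accepts when $T^{\otimes n}(1-\phi)>\beta^\eps$. Markov's inequality gives all four bounds.
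\end{proof}

\paragraph{Reduction to balanced errors.}
Every subsequence has a further subsequence that is balanced, or along which $L\to\infty$ and one of $a,b$ is negligible compared with the other. Say $b=o(a)$; the other case is the same.

For lower bounds, Lemma~\ref{lem:smooth} replaces $(a,b)$ by a balanced pair $((1-\eps)a,ca)$ in the same regime, at separation $\rho/(1-\eps)$. The radius claimed for the new pair is at least $1-\eps-o(1)$ times that claimed for the old one. In case (ii) this holds because $\Psi$ is nonnegative, monotone and concave. For the upper bound in (i), replace $b$ by the stricter target $\eps a$, which multiplies $z$ by $1+\sqrt\eps+o(1)$. Letting $\eps\to0$, we may assume that the errors are balanced. The upper bound in (ii) will not need this assumption.

\paragraph{Poisson sampling and rescaling.}
Given amplitudes $\delta=\delta_n\to0$, choose $\eps_n\to0$ with $\delta=o(\eps_n)$ and $L=o(n\eps_n^2)$.

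For upper bounds, put $n'=(1-\eps_n)n$ and $M'=M$. From $n$ observations we can simulate a Poisson process with intensity $n'f$, except with probability $e^{-cn\eps_n^2}=o(\alpha\beta)$.

For lower bounds, put $n'=(1+\eps_n)n$ and $M'=(1-\eps_n)M$. Suppose that $\|g\|_\infty=O(\delta)$ and $[g]_s\le M'$. Except with probability $o(\alpha\beta)$, a Poisson process with intensity $n'(1+g)$ supplies $n$ observations from $f=(1+g)/(1+\int g)$. For large $n$ this density satisfies the norm and range constraints of $\cH$, and
\begin{equation}\label{eq:normalize}
 \|f-1\|_1\ge(1-O(\delta))\bigl(\|g\|_1-\bigl|\textstyle\int g\bigr|\bigr).
\end{equation}

In both cases define
\[
 h=(\delta/M')^{1/s},\qquad N=h^{-q},\qquad \nu=n'h^q,\qquad\lambda=\nu\delta^2 ,
\]
so that
\begin{equation}\label{eq:scales}
 \lambda\sim(\delta/r_n)^{2+q/s},\qquad \lambda N\sim n\delta^2,\qquad
 \lambda^2N\sim n^2\delta^\gamma M^{-q/s}.
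\end{equation}
Write the perturbation as $\delta u(\cdot/h)$. Then $[u]_s\le1$, and we observe a Poisson process $\xi$ with intensity $\nu(1+\delta u)$ on a cube of volume $N$. On a block of side $R$, its likelihood ratio with respect to the null is $\ell^{(n)}_u=\exp\{\int\log(1+\delta u)\,\dd\xi-\nu\delta\int u\}$, and
\begin{equation}\label{eq:moments}
 \E_0\prod_{i}\ell^{(n)}_{u_i}
 =\exp\Bigl(\nu\int\Bigl\{\prod_i(1+\delta u_i)-1-\delta\sum_iu_i\Bigr\}\Bigr).
\end{equation}

In case (i) we choose $\delta$ with $\lambda^2N\asymp L$. Then \eqref{eq:scales} gives $\lambda\to0$, so $L=o(N)$. In case (ii) we take $\delta=r_n$, so that $\lambda\to1$, $N\sim N_n$ and $\nu\to\infty$. In that case, under the null and for finitely many bounded $u,v$ on a fixed block,
\begin{equation}\label{eq:gauss}
 \Bigl(\log\ell^{(n)}_u,\ \nu^{-1/2}\int v\,(\dd\xi-\nu\,\dd x)\Bigr)_{u,v}
 \Rightarrow\bigl(\log\ell_u,\ \langle v,Y\rangle\bigr)_{u,v}.
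\end{equation}
Indeed, the formula $\log\E_0e^{\int v\,\dd\xi}=\nu\int(e^v-1)$ shows that the joint moment generating functions converge everywhere. Expectations of continuous functions of at most exponential growth therefore converge too.

\subsection{Lower bounds in Theorem~\ref{thm:main}}\label{app:lower}

\paragraph{Case (iii).}
Smoothing $\operatorname{sign}(x_1-1/2)$ gives a Lipschitz function $g$ with $\int g=0$, $\|g\|_1=1$ and $\|g\|_2\le1+\eps$. Let $\delta=(1-\eps)z/(\sqrt n\|g\|_2)\to0$. Then $1+\delta g\in\cH(\delta)$ for large $n$. Lemma~\ref{lem:small}, with $\ell=1+\delta g$ and $k=n$, gives $\rho_n\ge\delta$. Let $\eps\to0$.

\paragraph{Case (i).}
Take $R,\pi$ from Proposition~\ref{prop:Lambda}(b), and choose $\delta$ so that $(\Lambda+\eps)\lambda^2N/2\sim(1-\eps)z^2$. Place independent draws from $\pi$ on $k\sim N/R^q$ blocks, and zero elsewhere. By Hoeffding's inequality, $\|g\|_1\ge(1-2\eps)\delta$ and $|\int g|\le\eps\delta$, except with probability $e^{-cN}=o(\beta)$. By \eqref{eq:normalize}, a test at separation $(1-4\eps)\delta$ would distinguish the null from the product mixture with errors $(1+o(1))(\alpha,\beta)$.

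The likelihood ratio on one block is $\ell=\int\ell^{(n)}_u\,\dd\pi$. For $j\le4$ independent draws $u_i$, the exponent in \eqref{eq:moments} has mean zero and equals $\lambda\{\sum_{i<i'}\langle u_i,u_{i'}\rangle+O(\delta)\}$. These inner products are bounded, and they are uncorrelated by symmetry. Hence
\[
 \E_0\ell^j=1+\binom j2\frac{\lambda^2\|C_\pi\|_2^2}2+o(\lambda^2).
\]
So $v=\E_0(\ell-1)^2\sim\lambda^2\|C_\pi\|_2^2/2$. Since $\binom42-4\binom32+6\binom22=0$, we also get $\E_0(\ell-1)^4=o(v)$. The ratio $kv/z^2$ has a limit in $(0,1-\eps]$, so Lemma~\ref{lem:small} excludes the test. Use \eqref{eq:scales} and let $\eps\to0$.

\paragraph{Case (ii).}
The errors are balanced, so $A_0,A_1>0$. A \emph{coupling} consists of a side $R$, finitely many $u_i\in\cG_R$ (repetitions allowed), probabilities $\pi_i$, and probability densities $p_i$ with respect to white noise. We require each $\log p_i$ to be a Lipschitz function of finitely many variables $\langle v,Y\rangle$ with $v$ bounded. With $\bar p=\sum_i\pi_ip_i$, the \emph{scores} of the coupling are
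\[
 D_0=R^{-q}\E(\bar p\log\bar p),\qquad
 D_1=R^{-q}\sum_i\pi_i\E\Bigl(p_i\log\frac{p_i}{\ell_{u_i}}\Bigr),\qquad
 m_0=R^{-q}\sum_i\pi_i\|u_i\|_1 .
\]
Let $\Psi^\circ(A_0,A_1)$ be the supremum of $m_0$ over couplings with $D_0\le A_0$ and $D_1\le A_1$.

Under mixtures of couplings on the same cube, $D_0$ is convex, while $D_1$ and $m_0$ are linear. Tiling a cube of side $R'$ with independent copies, and using $u=0$ and white noise on the remainder, multiplies all scores by $1-O(R/R')$. Hence $\Psi^\circ$ is concave. Mixing with the trivial coupling shows that the constraints may be taken strict. Mixing with the image under $(u,Y)\mapsto(-u,-Y)$ shows that we may assume $\sum_i\pi_i\int u_i=0$.

\emph{Step 1: $\liminf\rho_n/r_n\ge\Psi^\circ(A_0,A_1)$.}
Take such a coupling, with $D_0<A_0$ and $D_1<A_1$. In each $p_i$, replace the variables $\langle v,Y\rangle$ by their Poisson versions in \eqref{eq:gauss}, and renormalize. This defines a joint law of an index $i$ and a point process on one block. By \eqref{eq:gauss}, the two log-densities in \eqref{eq:coupled} have bounded variances under this law, and their means tend to $R^qD_0$ and $R^qD_1$.

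Let $\W$ consist of independent copies on $k\sim N/R^q$ blocks, with zero signal and the null law elsewhere. By Chebyshev's inequality, with $\W$-probability tending to one,
\[
 \log\frac{\dd W}{\dd Q_0}\le(D_0+\eps)N,\quad
 \log\frac{\dd\W}{\dd\V}\le(D_1+\eps)N,\quad
 \|g\|_1\ge(m_0-\eps)\delta,\quad \Bigl|\int g\Bigr|\le\eps\delta .
\]
For small $\eps$, Theorem~\ref{thm:coupled} and \eqref{eq:normalize} exclude a test at separation $(m_0-3\eps)r_n$. This proves Step 1. Together with Lemma~\ref{lem:hist}, it shows that $\Psi^\circ$ is finite on $(0,\infty)^2$.

\emph{Step 2: $\Psi\le\Psi^\circ$.}
Take a supporting plane of $\Psi^\circ$ at $(A_0,A_1)$ and slightly increase its two nonnegative slopes. This gives $c\in\R$ and $c_0,c_1>0$ such that
\[
 c+c_0A_0+c_1A_1\le\Psi^\circ(A_0,A_1)+\eps,\qquad
 m_0\le c+c_0D_0+c_1D_1\ \text{ for every coupling}.
\]
Put $t=c_1/(c_0+c_1)$ and $\tau=1/c_1$. Given a finitely supported prior $\pi$ on $\cG_R$, let $G=\sum_i\pi_ie^{\tau\|u_i\|_1}\ell_{u_i}$ and $Z=\E G^t$. Define a coupling $(\pi'_i,p_i)$ by
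\[
 \pi'_ip_i=\pi_ie^{\tau\|u_i\|_1}\ell_{u_i}G^{t-1}/Z .
\]
It meets the Lipschitz requirement, and $\bar p=G^t/Z$. Its scores satisfy
\begin{align*}
 R^qD_0&=t\,\E(\bar p\log G)-\log Z,\\
 R^qD_1&=\tau R^qm_0-(1-t)\E(\bar p\log G)-\log Z-\KL(\pi'\|\pi).
\end{align*}
Therefore $R^{-q}\log Z\le t\tau m_0-(1-t)D_0-tD_1\le t\tau c$. So $F(t,\tau)\le t\tau c$, and \eqref{eq:Psi} gives $\Psi(A_0,A_1)\le c+c_0A_0+c_1A_1$. Letting $\eps\to0$ completes the lower bound. By monotonicity, $\Psi$ is also finite on the axes.

\subsection{Reduction to bounded blocks}

We now work in case (i) or (ii), at separation $\bar m\delta$ with $\bar m>0$ fixed. Each alternative then has $\|u\|_1\ge\bar mN$. We first fix a small $\eps$ with $1/(2\eps)$ an integer, then a large $R$, and finally let $n\to\infty$. Constants $C$ do not depend on $\eps$, $R$ or $n$. Constants $C_\eps$ do not depend on $R$ or $n$. The symbols $O$ and $o$ refer to $n\to\infty$ and are uniform over alternatives.

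Consider the $1/(2\eps)$ grids of side $R$ shifted by $2\eps jR(1,\dots,1)$, for $0\le j<1/(2\eps)$. A block is \emph{complete} if it lies inside the observation cube. It is \emph{bad} if $|u|>K$ somewhere on it. It is \emph{good} if it is complete and not bad. On a good block, the restriction $u_j$ of $u$ belongs to the class $\cF$ of \eqref{eq:cutoff}.

\begin{lemma}[Preliminary test]\label{lem:blocks}
For all large $R$, and then all large $n$, there is a test $\phi_0$ of level $\eps\alpha\beta$ with the following property. For each alternative, either $\phi_0$ has type II error at most $\eps\alpha\beta$, or all but a fraction $\sqrt\eps$ of the grids satisfy
\begin{equation}\label{eq:fav}
 \#\{\text{bad blocks}\}\le\eps N/R^q,\qquad
 \sum_{j\ \mathrm{good}}m(u_j)\ge(1-C\sqrt\eps)\,\bar mN/R^q .
\end{equation}
\end{lemma}

\begin{proof}
Partition the observation cube into $d$ equal cubic cells with side between $\frac12(K/4)^{1/s}$ and $(K/4)^{1/s}$. This side is less than $R$ and at least $R/C_\eps$, so $d\le C_\eps N/R^q$. The cellwise average $\bar u$ satisfies $|u-\bar u|\le K/4$. Put $\Gamma=\int(|\bar u|-K/2)_+$.

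If $|u|$ has maximum $K'>K$ on a block, then $|\bar u|-K/2\ge K'/4$ on a cell containing the maximizer. A cell meets at most $2^q$ blocks of a grid. Hence, for every grid,
\[
 \sum_{j\ \mathrm{bad}}R^q\|u_j\|_\infty\le C_\eps\Gamma .
\]
Let $\eta=\eps\bar m/C_\eps$ with this constant.

Suppose that $\Gamma\le\eta N$. Then the bad blocks carry $L_1$ mass at most $\eps\bar mN$, and there are at most $\eps N/R^q$ of them once $K\ge\bar m$. The remaining incomplete blocks carry mass $o(N)$. A point is at distance less than $\eps R$ from the block boundaries for at most $q$ of the grids. By Markov's inequality, for all but a fraction $\sqrt\eps$ of the grids, these boundary layers carry mass at most $2q\sqrt\eps\|u\|_1$. Outside the layers $\chi=1/(1+\eps)$. This gives \eqref{eq:fav}.

It remains to detect alternatives with $\Gamma>\eta N$, for which we use the original sample. In case (i), their cell probabilities are at $\ell_1$ distance at least $\eta\delta$ from uniform. By \citet{DGPP}, such distributions on $d$ cells can be detected with both errors at most $e^{-L'}<1/2$ whenever
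\[
 n\eta^2\delta^2\ge C(\sqrt{dL'}+L').
\]
Take $L'=L+\log(1/\eps)\le C_\eps\lambda^2N$. The left side is asymptotic to $\eta^2\lambda N$, and the right side is at most $C_\eps\lambda N(R^{-q/2}+\lambda)$. So the condition holds for large $R$ and $n$.

In case (ii), reject if $S_\omega>n\delta(\frac K4\int|\omega|+\frac\eta2)$ for some $\{0,\pm1\}$-valued $\omega$ on $[0,1]^q$ that is constant on cells. For $|\theta|\le1$ and any density $f\le B$,
\[
 \log\E_fe^{\theta(S_\omega-\E_fS_\omega)}\le nB\theta^2\int|\omega| .
\]
With $\theta=\pm\delta K/(4B)$, a deviation in a given direction by the size of the threshold has probability at most $\exp(-K\eta n\delta^2/(8B))$. If $\Gamma>\eta N$, then for $\omega=\operatorname{sign}(\bar u)\mathbf 1\{|\bar u|>K/2\}$ the mean of $S_\omega$ exceeds twice the threshold. So both errors are at most $3^d\exp(-K\eta n\delta^2/(8B))$. This suffices, because $n\delta^2\sim N$, $L=O(N)$, and $K\to\infty$ with $R$.
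\end{proof}

Our final tests also reject when $\phi_0$ does. We may therefore restrict attention to alternatives with the second property in Lemma~\ref{lem:blocks}.

\subsection{Upper bound in case (i)}

Fix $\kappa>1$. Take $\bar m=1$ and choose $\delta$ so that $\sigma^2:=\Lambda\lambda^2N/2\sim\kappa z^2$. By \eqref{eq:scales}, it suffices to construct an $(\alpha,\beta)$-test at separation $\delta$ for large $n$.

\paragraph{Step 1: a quadratic form.}
Let $\pi$ be a finitely supported prior on $\cF$. Multiplying $u$ by $\chi$ decreases $|C_\pi|$ pointwise. By Proposition~\ref{prop:Lambda}(a) and convexity,
\[
 \sup_{\|H\|_2\le1}\E_\pi\langle Hu,u\rangle=\|C_\pi\|_2
 \ge(\Lambda R^q)^{1/2}(\E_\pi m(u))^{\gamma/2}
 \ge(\Lambda R^q)^{1/2}\E_\pi\bigl\{1+\tfrac\gamma2(m(u)-1)\bigr\}.
\]
Here $H$ denotes both a square-integrable kernel and its integral operator. The unit ball is weakly compact, and the payoff is affine in $H$ and in $\pi$. The minimax theorem therefore gives a single $H$ that works for every $u\in\cF$.

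Symmetrize $H$ and take its positive part as an operator. This neither increases the norm nor decreases the quadratic form. Approximate the result by a nonzero positive semidefinite kernel of finite rank, built from bounded functions, and scale it up to norm one. We obtain a bounded positive semidefinite kernel with $\|H\|_2=1$ and
\begin{equation}\label{eq:H}
 \langle Hu,u\rangle\ge(\Lambda R^q)^{1/2}\bigl\{1-\eps+\tfrac\gamma2(m(u)-1)\bigr\},\qquad u\in\cF .
\end{equation}

\paragraph{Step 2: one block.}
Put $w=\Lambda\lambda^2R^q/2\to0$, so that $wN/R^q=\sigma^2$. On a complete block, define
\[
 T=\frac{\sqrt{w/2}}\nu\Bigl\{\sum_{x\ne y\in\xi}H(x,y)-2\nu\sum_{x\in\xi}\int H(x,y)\,\dd y+\nu^2\iint H\Bigr\},
\]
and let $V$ be $T$ clipped to $[-1,1]$. Write $f=1+\delta u\le B$. The expression in braces equals $I_2(H)+2\nu\delta I_1(Hu)+\nu^2\delta^2\langle Hu,u\rangle$, where $I_1,I_2$ are the compensated Poisson integrals for the intensity $\nu f$. Their orthogonality and isometry give
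\begin{align}
 \mu:=\E_uT&=\sqrt{w/2}\,\lambda\langle Hu,u\rangle\ge0,\notag\\
 \Var_uT&=w\iint H^2\,f\otimes f+2w\lambda\int(Hu)^2f\le B^2w+2B\sqrt{2w}\,\mu .\label{eq:var}
\end{align}
The inequality uses $\|Hu\|_2^2\le\langle Hu,u\rangle$.

Suppose that $u\in\cF$. Then $\mu=O(w)$ and $\Var_uT\sim w$. For bounded kernels, the diagram formula \citep[Chapter~12]{LP} expresses a fourth moment as a sum over partitions of the arguments. Each part has size at least two, contains at most one argument of each factor, and contributes one power of $\nu$. Thus $\E I_2(H)^4=O(\nu^2+\nu^4)$ and $\E I_1(Hu)^4=O(\nu+\nu^2)$. Since $w/\nu^2=O(\delta^4)$, we get $\E_uT^4=O(w^2+w\delta^4)=o(w)$. Consequently, for each fixed real $t$,
\begin{equation}\label{eq:good}
\begin{gathered}
 \E_uV=\mu+o(w),\qquad \Var_uV\sim w,\qquad \E_u|V|^3=o(w),\\
 \log\E_ue^{tV}=t\mu+t^2w/2+o(w).
\end{gathered}
\end{equation}

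For an arbitrary block and fixed $t>0$, we claim that for large $n$
\begin{equation}\label{eq:bad}
 \E_ue^{-tV}\le1+C_tw,
\end{equation}
where $C_t$ depends only on $t$ and $B$. Pointwise, $e^{-tV}\le1-tT+c_tT^2$ for some $c_t>0$. If $\mu\le t/(2c_t)$, then \eqref{eq:var} gives \eqref{eq:bad}. If $\mu>t/(2c_t)$, then \eqref{eq:var} and Chebyshev's inequality give $\Pr_u(T<\mu/2)=o(1)$. In that case $\E_ue^{-tV}\le e^{-t\min\{1,t/(4c_t)\}}+o(1)\le1$.

\paragraph{Step 3: the test.}
For each grid, let $S$ be the sum of $V$ over its complete blocks. The summands are independent. Their number is at most $N/R^q$ and is asymptotic to it. If the grid satisfies \eqref{eq:fav}, then \eqref{eq:H} and $1-\eps-\gamma/2<0$ give
\begin{equation}\label{eq:mean}
 \sum_{j\ \mathrm{good}}\mu_j\ge(1-C\sqrt\eps)\sigma^2 .
\end{equation}

Suppose that $a,b\to\infty$, and let $t=\lim\sqrt a/(\sqrt a+\sqrt b)$. Reject if $S>t\sigma^2$ for some grid. Apply Chernoff's bound with parameter $t$ under the null and $-(1-t)$ under the alternative. By \eqref{eq:fav} and \eqref{eq:good}--\eqref{eq:mean}, the errors are at most
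\[
 (2\eps)^{-1}\exp\{-(t^2/2-o(1))\sigma^2\}\quad\text{and}\quad
 \exp\{-((1-t)^2/2-C\sqrt\eps-o(1))\sigma^2\}.
\]
Since $t^2\sigma^2/2\sim\kappa a$ and $(1-t)^2\sigma^2/2\sim\kappa b$, these are $o(\alpha)$ and $o(\beta)$ for small $\eps$.

Suppose instead that $(\alpha,\beta)$ converges in $(0,1)^2$, and let $4\zeta=\lim(\sigma-z)>0$. Choose a grid uniformly at random and reject if $S>\sigma(z_\alpha+\zeta)$. By \eqref{eq:good} and the Berry--Esseen theorem, the level is $\Phi(-z_\alpha-\zeta)+o(1)$. On a grid satisfying \eqref{eq:fav}, inequality \eqref{eq:bad} shows that the bad blocks contribute less than $-\zeta\sigma$ with probability at most $\exp(-t\zeta\sigma+C_t\eps\sigma^2)$. The good blocks have total variance between $(1-\eps-o(1))\sigma^2$ and $(1+o(1))\sigma^2$. By \eqref{eq:mean} and Berry--Esseen, the type II error is at most
\[
 \sqrt\eps+\exp(-t\zeta\sigma+C_t\eps\sigma^2)+\Phi(-z_\beta-2\zeta)+C\sqrt\eps+o(1).
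\]
Choose $t$ large and then $\eps$ small.

In both cases there is room for the errors of $\phi_0$ and of the Poisson simulation. This proves (i).

\subsection{Upper bound in case (ii)}

Let $\bar m>\Psi(A_0,A_1)$. Choose $t,\tau$ and $A_i'>A_i$ so that, with $c=F(t,\tau)/(t\tau)\ge0$,
\begin{equation}\label{eq:slack}
 \tau(\bar m-c)>(1-t)A_0'/t+A_1' .
\end{equation}
For a finitely supported prior $\pi$ on $\cF$, put $G=\sum_u\pi_ue^{\tau R^q(m(u)-c)}\ell_u$. If $Y''$ is an independent white noise, then $Y'=\chi Y+(1-\chi^2)^{1/2}Y''$ is a white noise, and $\E\{\ell_u(Y)\mid Y'\}=\ell_{\chi u}(Y')$. Since $\chi u\in\cG_R$, Jensen's inequality and the definition of $F$ give $\E G^t\le1$.

Fix a finite net of $\cF$, and let $\pi$ maximize $\E G^t$ among priors on the net. Differentiating towards a point mass gives, for every $u$ in the net,
\[
 e^{\tau R^q(m(u)-c)}\,\E(\ell_uG^{t-1})\le\E G^t\le1 .
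\]
Define $G_n$ with the same weights, using $\ell_u^{(n)}$ in place of $\ell_u$. If the net is fine enough, then for large $n$,
\begin{equation}\label{eq:cert}
 \E_0(1+G_n)^t\le3,\qquad
 \E_u(1+G_n)^{t-1}\le2e^{-\tau R^q(m(u)-c)}\quad(u\in\cF).
\end{equation}
Indeed, \eqref{eq:gauss} gives the first bound, and it gives the second on the net with $1+o(1)$ in place of $2$. The second bound extends to $\cF$ for three reasons: $(1+G_n)^{t-1}\le1$; the function $m$ is bounded and uniformly continuous; and $\E_0(\ell_u^{(n)}-\ell_v^{(n)})^2=O(\|u-v\|_\infty)$ on $\cF$, by \eqref{eq:moments}.

For each grid, let $S$ be the sum of $\log(1+G_n)$ over its complete blocks. Reject if $S>NA_0'/t$ for some grid. By \eqref{eq:cert}, the level is at most $(2\eps)^{-1}3^{N/R^q}e^{-NA_0'}$.

Under an alternative, take a grid satisfying \eqref{eq:fav}. Use \eqref{eq:cert} on its good blocks and $(1+G_n)^{t-1}\le1$ on the others. The type II error is at most
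\[
 2^{N/R^q}\exp\bigl\{(1-t)NA_0'/t-\tau N\bigl((1-C\sqrt\eps)\bar m-c\bigr)\bigr\}
 \le2^{N/R^q}e^{-NA_1'}
\]
for small $\eps$, by \eqref{eq:slack}. For large $R$ the two errors are $o(\alpha)$ and $o(\beta)$. Hence $\limsup\rho_n/r_n\le\bar m$, which completes the proof of Theorem~\ref{thm:main}. Together with Appendix~\ref{app:lower}, this also shows that $\Psi=\Psi^\circ$ on $(0,\infty)^2$. \qed

\subsection{Proof of Proposition~\ref{prop:asym}}

Put $\theta=\sqrt{2A}$.

\medskip\noindent\emph{Upper bound.}
Take $\delta=r_n$, $N=N_n$, $\alpha=e^{-AN}$ and $\beta=1/2$. Split $[0,N]$ into $d=\lceil N\rceil$ closed cells of length $l=N/d\le1$. Call $\omega\in\{0,\pm1\}^d$ admissible if no $+1$ is adjacent to a $-1$, and identify it with a step function on $[0,1]$. If $\omega$ has $j$ zeros, put $Z_\omega=\theta\delta S_\omega+\theta lj$. Since $n\delta^2=N$ and $\delta\to0$, uniformly in $\omega$,
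\[
 \log\E_0e^{Z_\omega}\le A(N-lj)+\theta lj+o(N).
\]
At most $2^{j+1}$ admissible patterns have a given set of $j$ zeros. Summing over admissible patterns,
\[
 \sum_\omega\E_0e^{Z_\omega}\le2e^{AN+o(N)}\bigl(1+2e^{(\theta-A)l}\bigr)^d
 \le\exp\{(A+2e^{\theta-A})N+o(N)\}.
\]
Rejecting when $\max_\omega Z_\omega>(\theta^2+3e^{\theta-A})N$ therefore has level at most $\alpha$ for large $n$.

Under an alternative, let $\omega$ be zero on the cells where $u$ has a zero, and the sign of $u$ elsewhere. This pattern is admissible, and $|u|\le1$ on its zero cells. Hence $\E Z_\omega\ge\theta\|u\|_1$, while $\Var Z_\omega\le\theta^2N$. Chebyshev's inequality and Theorem~\ref{thm:main}(ii) give $\Psi(A,0)\le\theta+3e^{\theta-A}/\theta$. This is at most $\theta+e^{-A/2}$ for large $A$.

\medskip\noindent\emph{Lower bound.}
Let $R=C_1\theta^{2+2/s}$ and $\theta'=\theta+1/(2\sqrt R)$. Put $u=\min\{\theta',\Delta^s/2\}\in\cG_R$ and $v=\|u\|_2\le\theta'\sqrt R$. Consider the coupling with signals $\pm u$, equal weights, and densities $p_\pm=2\ell_{\pm u}/(\ell_u+\ell_{-u})$. It has $D_0=0$. For large $C_1$ and $A$ we have $v\ge2$, so that, with $Z$ standard normal,
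\[
 RD_1=\frac{v^2}2-\E\log\cosh(vZ)\le\frac{v^2}2-\sqrt{\frac2\pi}\,v+\log2
 \le\frac{(v-1/2)^2}2\le AR .
\]
Its mass satisfies
\[
 m_0\ge\theta'\bigl(1-2(2\theta')^{1/s}/R\bigr)\ge\theta+\frac1{4\sqrt R}
\]
once $C_1$ is large in terms of $s$. Thus $\Psi(A_0,A)=\Psi^\circ(A_0,A)\ge\theta+1/(4\sqrt R)$ for every $A_0>0$. By \eqref{eq:Psi}, $\Psi(0,A)=\inf_{A_0>0}\Psi(A_0,A)$, and the claim follows. \qed

\end{document}
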